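# A Variational Principle for the Regret of Adaptive Linear-Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive linear-quadratic regulators attain nearly square-root regret without side information, and polylogarithmic regret with enough of it. The standard lower bounds are minimax: they concern the expected regret of a system that may change with the horizon. They do not say which growth patterns the regret of a fixed system can follow, or how much side information each pattern requires.

We answer these questions up to factors $n^{o(1)}$ in the regret. The noise is Gaussian, and the parameter lies in a smooth family satisfying a rank condition, such as the family of all stabilizable systems with an invertible transition matrix. To every nondecreasing regret budget we attach an explicit entropy profile. For every policy and every prior, almost surely, each budget respected by the realized regret bounds the local entropy of the prior at all small scales. Conversely, for every budget, some prior and policy attain the profile at all scales simultaneously. This yields a variational formula for the largest Hausdorff and packing dimensions of the set of systems on which one policy meets a family of budgets. As an application, we compute the joint spectrum of the lower and upper regret exponents, which has a jump. For a scalar system drawn from a prior of local dimension $1.4$, regret below $n^{0.39}$ infinitely often forces regret at least $n^{1/2-o(1)}$ infinitely often.

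## 1 Introduction

We study adaptive control of the linear system
$$x(t+1)=Ax(t)+Bu(t)+w(t+1),\tag{1}$$
with state $x(t)\in\mathbb R^p$, input $u(t)\in\mathbb R^r$, a fixed initial state, and stage cost
$$c_t=x(t)'Qx(t)+u(t)'Ru(t).\tag{2}$$
The matrices $Q,R$ are known and positive definite. The parameter $\theta=[A,B]\in\mathbb R^{p\times q}$, $q=p+r$, is unknown. The regret $\mathcal R_n$ is the cost of the first $n$ steps in excess of that of the optimal regulator.

Faradonbeh, Tewari and Michailidis [1] exhibit two almost sure regimes, assuming that the loop remains stable. Randomized certainty equivalence has regret $O(n^{1/2}\log n)$, and side information satisfying an identifiability condition reduces this to $O(\log^2n)$. They conjecture that $\liminf n^{-1/2}\mathcal R_n>0$ for adaptive policies without side information. They also argue that confining $\theta$ to a manifold of dimension $pq-r\operatorname{rank}A$ is the right amount of side information for the second regime.

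Later upper bounds include [7–10]. Minimax lower bounds of square-root order appear in [2–4]. For affine families, Liu characterizes the local boundary between logarithmic and square-root minimax regret [5], and the minimax rate on fixed parameter balls, including intermediate powers [6].

These lower bounds are worst-case statements in expectation. A bound for a fixed system must allow exceptions, because a policy that always applies the optimal gain of one system has no regret there. The natural question is how large the exceptional set can be. Moreover, the conjecture in [1] involves a lower limit, and the times at which the regret is small may depend on both the system and the noise. One must therefore treat irregular growth as well as power laws.

We treat all growth patterns at once, under Assumptions 1 and 2 below and up to factors $n^{o(1)}$. Theorem 1 is a pathwise lower bound for every policy and every prior. Theorem 2 shows that it is attained for every budget, at all scales simultaneously. Theorem 3 is the resulting variational principle. It determines how far the conjectured exponent can fail, and shows that the dimension count of [1] is optimal for invertible $A$.

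Several ideas come from earlier work. The directions that optimal feedback cannot reveal go back to Polderman [11], and they drive the arguments in [1,2,4,5]. The study of exceptional parameter sets follows the theory of superefficiency [12–14]. The form of Theorem 3 is modeled on the variational principle of Das, Fishman, Simmons and Urbański in Diophantine approximation [15], although we use none of their results. Our construction uses the second-moment method for martingales of measures [16].

Section 2 formulates the problem, and Section 3 gives the lower bound. Section 4 attains it, and Section 5 derives the dimension formulas. Proofs are in the appendices.

**Notation.** The norm $|\cdot|$ is Euclidean for vectors and Frobenius for matrices, and $y_+=\max(y,0)$. The symbols $\lesssim$, $\asymp$ and $C$ involve deterministic constants independent of time and scale. Constants in $O(\cdot)$ may be random. For the regret, $\mathcal R_n=O(g(n))$ means $\limsup\mathcal R_n/g(n)<\infty$. Hausdorff and packing dimensions are $\dim_H$ and $\dim_P$.

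## 2 Problem Formulation

**Assumption 1 (Gaussian noise).** The vectors $w(t)$ are i.i.d. $N(0,W)$, with $W\succ0$.

A policy $\pi$ chooses $u(t)$ as a Borel function of $x(0),\dots,x(t)$ and an independent random seed. It need not be linear or stabilizing. We write $\mathbb P_\theta$ for the law of the seed and the trajectory.

On the open set of stabilizable parameters, let $K(\theta)$ be the stabilizing Riccati solution and $L(\theta)$ the optimal gain. Both are smooth. Put $\widetilde L=[I,L']'$, $D=\theta\widetilde L(\theta)$ and $M=R+B'KB$. Then $D$ is stable, and
$$L=-M^{-1}B'KA,\qquad K=Q+L'RL+D'KD,\qquad RL+B'KD=0.\tag{3}$$
Let $x^\star(t)$ and $c_t^\star$ be the state and cost under $L(\theta)$, with the same noise and initial state. As in [1], define
$$\mathcal R_n=\sum_{t<n}(c_t-c_t^\star),\qquad \chi_n(\theta)=\sum_{t<n}|u(t)-L(\theta)x(t)|^2 .$$
We need the following version of [1, Theorem 1].

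**Lemma 1 (Regret specification).** *For each stabilizable $\theta$ there is $C$ such that, under any policy, almost surely*
$$C^{-1}\chi_n-O(\log n)\le\mathcal R_n\le C\chi_n+O(\log n).$$
*Moreover, almost surely, along every sequence $n\to\infty$ with $\chi_n/n\to0$, the matrix $n^{-1}\sum_{t<n}x(t)x(t)'$ tends to the stationary covariance $\Sigma(\theta)\succeq W$ of $x^\star$.*

We compare two systems through
$$V(\theta,\vartheta)=|(\vartheta-\theta)\widetilde L(\theta)|,\qquad H(\theta,\vartheta)=|L(\vartheta)-L(\theta)|,\qquad E(\theta,\vartheta)=|\vartheta-\theta|.$$
Here $V$ measures the difference that is visible under optimal feedback, and $H$ the difference that matters for control.

**Assumption 2 (Model family).** The parameter lies in a smooth embedded $d$-dimensional manifold $\Gamma_0$ of stabilizable systems. On its tangent spaces, the maps
$$X\mapsto X\widetilde L(\theta)\qquad\text{and}\qquad X\mapsto\big(X\widetilde L(\theta),\,dL_\theta(X)\big)$$
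have constant ranks $m\ge1$ and $m+h$. We put $f=d-m-h$.

Thus $m$ directions are visible, $h$ are hidden but change the gain, and $f$ are hidden and leave it unchanged. The case $h=0$ is controller identifiability in the sense of [5]. The unrestricted model splits into the following families. The value of $f$ is the dimension found in [1, Theorem 2].

**Lemma 2 (Rank strata).** *Let $1\le k\le p$ and $j=p-k$. The set $\Theta_k$ of stabilizable systems with $\operatorname{rank}A=k$ satisfies Assumption 2, with $(m,h,f)=(p^2-j^2,\ kr,\ jr)$.*

Assumptions 1 and 2 are in force throughout.

## 3 General Adaptive Policies

### 3.1 Regret budgets

An average regret of $e^{-2\lambda}$ at time $n$ requires knowing the gain to accuracy $e^{-\lambda}$. The regret spent by then buys accuracy $(ne^{-2\lambda})^{-1/2}$ in the hidden directions. This suffices only if $n\ge e^{4\lambda}$, which motivates the next definition.

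**Definition 1 (Entropy profile).** A *budget* is a nondecreasing function $g:[1,\infty)\to[1,\infty)$. For a level $\lambda\ge0$, let
$$N_g(\lambda)=\inf\{n\in[1,\infty):g(n)\le ne^{-2\lambda}\},\qquad \tau_g(\lambda)=\min\{\tfrac12\log N_g(\lambda),\,2\lambda\},$$
with $\inf\emptyset=\infty$. The level is *premature* if $\tau_g(\lambda)<2\lambda$. Let $Z_g(\lambda)$ be the Lebesgue measure of the premature levels in $[0,\lambda]$. The *entropy profile* of $g$ is
$$\Phi_g(s)=d\,s-\sup_{0\le\lambda\le s}\big\{hZ_g(\lambda)-m\,(\tau_g(\lambda)-s)_+\big\}.\tag{4}$$

Monotonicity of $g$, applied on both sides of $N_g(\lambda)$, gives
$$g(N_g(\lambda))=N_g(\lambda)e^{-2\lambda}\quad\text{whenever }N_g(\lambda)<\infty.\tag{5}$$
Consequently, $\tau_g(\lambda)-\lambda$ is nonnegative and nondecreasing.

To interpret (4), think of a parameter at resolution $e^{-s}$ as having $d\,s$ digits. The $hZ_g(\lambda)$ premature digits of the gain cannot be learned in time, so side information must determine them. They may, however, depend on the visible coordinates, which are known to depth $\tau_g(\lambda)$ by then. Visible digits deeper than $s$ therefore restore part of the lost freedom.

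### 3.2 Lower bound

For a Borel probability measure $\mu$ on $\Gamma_0$, define the local entropy
$$I_\mu(\theta,s)=-\log\mu\{\vartheta:|\vartheta-\theta|<e^{-s}\}.$$
The lower and upper limits of $I_\mu(\theta,s)/s$ are the lower and upper local dimensions of $\mu$. For a budget $g$, write
$$g^+(n)=g(n)\,e^{10\sqrt{\log n}}.$$

**Theorem 1 (Pathwise lower bound).** *Fix any policy and any prior $\mu$ on $\Gamma_0$. For $\mu$-almost every $\theta$, the following holds $\mathbb P_\theta$-almost surely. Every budget $g$ with $\mathcal R_n=O(g(n))$ satisfies*
$$I_\mu(\theta,s)\le\Phi_{g^+}(s)+O(\sqrt s\log s),\qquad s\to\infty.$$

Smaller budgets have smaller profiles, so this bounds the regret from below. The null set does not depend on $g$. In particular, $g$ can be the running maximum of $\max(1,\mathcal R_n)$ along the realized trajectory.

## 4 Certainty Equivalence under a Budget

### 4.1 Identifiability

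**Definition 2 (Identifiability).** A set $\Gamma$ is *$g$-identifiable* if, for all large $n$ and all $\theta,\vartheta\in\Gamma$,
$$E<g(n)^{-1/2}\quad\Longrightarrow\quad H\le g(n)^{1/2}\big(V+n^{-1/2}\big).\tag{6}$$

For constant $g$, this is a local, pairwise form of the condition in [1]. For power laws it is close to the condition in [6]. The policy below adapts the episodic schemes of those papers.

Fix a stabilizable $\theta_0$. By (3), $D(\theta_0)$ is a strict contraction in the norm $|K(\theta_0)^{1/2}\cdot|$. Choose a closed ball $\mathcal B$ around $\theta_0$ and $\epsilon_0>0$ with two properties:

- The matrices $A+BL$ are uniform strict contractions in this norm, for $[A,B]\in\mathcal B$ and $|L-L(\theta_0)|\le\epsilon_0$.
- We have $|L(\theta)-L(\theta_0)|\le\epsilon_0$ on $\mathcal B$.

Since $L$ is Lipschitz on $\mathcal B$, the ball is $g_0$-identifiable for $g_0(n)=Cn^{1/2}$.

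The *probing gains* are $L(\theta_0)$ and $L(\theta_0)+\epsilon_0e_ie_1'$, $1\le i\le r$, where the $e_i$ are coordinate vectors. Time is divided into phases $[n,2n)$, $n=4,8,\dots$, and $L(\theta_0)$ is applied before the first phase.

An *episode* applies one gain $L$ for $\ell$ steps and computes the least-squares estimate $\widehat D$ of its closed-loop matrix. A parameter $[A,B]$ is *consistent* if $|A+BL-\widehat D|\le\ell^{-1/2}\log^2n$ for all stored episodes.

> **Algorithm 1.** Inputs: a compact set $\Gamma\subset\mathcal B$ and a budget $g$. In each phase $[n,2n)$, run the following until the phase ends.
>
> 1. Discard the stored episodes and set $\ell_0=\lceil g(n)\log^5n\rceil$.
> 2. Run one episode of length $\ell_0$ with each probing gain.
> 3. For $i=1,2,\dots$, take the lexicographically first consistent $\widehat\theta_i\in\Gamma$. Run an episode of length $\ell_i=2^i\ell_0$ with gain $L(\widehat\theta_i)$.
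> 4. If no consistent parameter exists, return to Step 1, using $(\mathcal B,g_0)$ in place of $(\Gamma,g)$ for the rest of the phase. If this happens again, apply $L(\theta_0)$.

**Proposition 1 (Regret rates).** *If $\Gamma$ is $g$-identifiable, Algorithm 1 has $\mathcal R_n=O(g(n)\log^8n)$ almost surely for each $\theta\in\Gamma$. For each $\theta\in\mathcal B$, it has $\mathcal R_n=O((g(n)+n^{1/2})\log^8n)$ almost surely.*

### 4.2 Optimality

The next result shows that identifiable sets can be as rich as Theorem 1 permits.

**Theorem 2 (Attainability).** *Let $g$ be any budget and $\theta_0\in\Gamma_0$. There exist a compact set $\Gamma\subset\Gamma_0\cap\mathcal B$, a prior $\mu$ on $\Gamma$, and a policy with the following properties.*

1. *For every $\theta\in\Gamma$, almost surely $\mathcal R_n=O(g^+(n))$.*
2. *For every $\theta\in\mathcal B$, almost surely $\mathcal R_n=O(g^+(n)+n^{1/2}\log^8n)$.*
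3. *For $\mu$-almost every $\theta$, $I_\mu(\theta,s)\ge\Phi_g(s)-O(\sqrt s)$.*

To build $\Gamma$, we guess each premature block of gain digits as a random function of the data available at its deadline. We then keep the systems for which every guess is correct. By part 2, when $g(n)\le n^{1/2}$ the policy retains regret at most $n^{1/2+o(1)}$ on the whole ball.

## 5 The Dimension of Side Information

Call a nonempty family $\mathcal G$ of budgets a *regret class* if it is closed under $g\mapsto g^+$ and the real sequences that are $O(g(n))$ for some $g\in\mathcal G$ form a Borel set. Define
$$\mathcal X(\pi,\mathcal G)=\big\{\theta\in\Gamma_0:\ \mathbb P_\theta\big(\mathcal R_n=O(g(n))\text{ for some }g\in\mathcal G\big)>0\big\}.$$

**Theorem 3 (Variational principle).** *For every regret class,*
$$\sup_\pi\dim_H\mathcal X(\pi,\mathcal G)=\sup_{g\in\mathcal G}\ \liminf_{s\to\infty}\frac{\Phi_g(s)}s,\qquad
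\sup_\pi\dim_P\mathcal X(\pi,\mathcal G)=\sup_{g\in\mathcal G}\ \limsup_{s\to\infty}\frac{\Phi_g(s)}s.$$
*Both identities remain true if positive probability is replaced by probability one.*

Let $\underline\beta$ and $\overline\beta$ be the lower and upper limits of $\log\max(1,\mathcal R_n)/\log n$. Put
$$\delta(\alpha,\zeta)=d-\max\Big\{h\zeta,\ \frac{h\zeta-m\alpha}{1-\alpha}\Big\},$$
and
$$d_1(\alpha)=\delta(\alpha,1-\alpha)=f+\min\Big\{m+\alpha h,\ \frac m{1-\alpha}\Big\},$$
$$d_2(\alpha)=\delta(\alpha,1-2\alpha)=f+\min\Big\{m+2\alpha h,\ \frac{m+\alpha h}{1-\alpha}\Big\}.$$
For $\alpha>0$, $d_1(\alpha)-f$ is the classical dimension of the graph of a fractional Brownian field of index $1-\alpha$ from $\mathbb R^m$ to $\mathbb R^h$ [17].

**Corollary 1 (Joint spectrum).** *Let $0\le\alpha<1/2$ and $\alpha\le\beta\le\infty$. The maximum over policies of the dimension of $\{\theta\in\Gamma_0:\mathbb P_\theta(\underline\beta\le\alpha,\ \overline\beta\le\beta)>0\}$ is as follows.*

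| | $\beta<1/2$ | $\beta\ge1/2$ |
|---|---|---|
| Hausdorff | $d_1(\alpha)$ | $d_2(\alpha)$ |
| Packing | $d_1(\beta)$ | $d$ |

Allowing more regret between the good times thus adds no Hausdorff dimension until the upper exponent reaches $1/2$. At that point the dimension jumps, provided $h\ge1$ and $\alpha>0$.

For scalar systems with $A\ne0$, we have $d_1(\alpha)=1+\alpha$ and $d_2(\alpha)=1+2\alpha$. Suppose that the prior has local dimension $1.4$ almost everywhere. Then every policy has $\underline\beta\ge0.2$ almost surely, and $\underline\beta<0.4$ forces $\overline\beta\ge1/2$.

The values between $d_1$ and $d_2$ arise when the regret is assessed only at prescribed times.

**Corollary 2 (Checkpoints).** *Let $0<\alpha<1/2$, and let $n_l$ be increasing integers with $\log n_{l+1}/\log n_l\to\Lambda\in(1,\infty)$. Consider the set of $\theta\in\Gamma_0$ for which $\mathcal R_{n_l}\le n_l^{\alpha+o(1)}$ with positive probability. The maximum over policies of its Hausdorff dimension is $\delta(\alpha,\zeta)$, where*
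$$\zeta=\min\Big\{1-\alpha,\ \frac{(1-2\alpha)\Lambda}{\Lambda-1}\Big\}.$$

We now return to the two claims in [1].

**The conjectured rate.** If $h\ge1$, then $d_2(\alpha)<d$ for all $\alpha<1/2$. Hence every policy has $\underline\beta\ge1/2$ almost surely, for Lebesgue-almost every $\theta\in\Gamma_0$. Among systems with invertible $A$, the set on which the lower exponent drops to $\alpha$ can have Hausdorff dimension
$$\min\Big\{p^2+2\alpha pr,\ \frac{p^2+\alpha pr}{1-\alpha}\Big\},$$
and no more.

**The dimension count.** On $\Theta_k$, the largest dimension compatible with regret $n^{o(1)}$ is $d_1(0)=p^2+j(r-j)$. This also holds for $k=0$, where the zero input is optimal. For invertible $A$ it equals the count $p^2$ of [1], which no irregular set can improve.

If $A_0$ has corank $j\ge1$, the count of [1] is $p^2+jr$. Nearby systems have corank $j'\le j$, and $j'(r-j')<jr$. Therefore no policy has regret $n^{o(1)}$ throughout a manifold of dimension $p^2+jr$ passing through $\theta_0$. This does not contradict [1, Theorem 5], whose hypothesis concerns a single system.

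## 6 Concluding Remarks

We determined, up to subpolynomial factors, how much parameter uncertainty is compatible with an arbitrary regret budget. The answer depends on the whole history of the budget, through the accuracy levels that it demands before they can be learned.

The results have three limitations. They do not resolve logarithmic factors or constants, so they address the conjecture of [1] at the level of exponents. The noise is Gaussian. Finally, the attaining policies start from a coarse approximation of the system, and no claim is made about their computational cost.

## A Proofs of Main Results

The lemmas are proved in Appendix B.

### A.1 Proof of Theorem 1

**Lemma 3 (Coordinates).** *Every point of $\Gamma_0$ has arbitrarily small relatively open neighborhoods $\mathcal U$, with compact closure in $\Gamma_0$, of the following kind. The set $\mathcal U$ is parametrized by $z=(a,b,c)$ in a cube of $\mathbb R^m\times\mathbb R^h\times\mathbb R^f$, which carries a bounded Lipschitz function $J(z)\in\mathbb R^{m\times h}$. If $\theta,\vartheta\in\mathcal U$ have coordinates $z,z+\Delta z$, and $\nu=|\Delta a-J(z)\Delta b|$, then*
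$$E\asymp|\Delta z|,\qquad V+H\asymp|\Delta a|+|\Delta b|,\qquad V+E|\Delta b|\asymp\nu+E|\Delta b|.\tag{7}$$

Countably many such neighborhoods cover $\Gamma_0$, and restricting $\mu$ only decreases the measure of balls. We may therefore assume $\mu(\mathcal U)=1$.

Choose $\kappa$ with $2\kappa^{-1}I\preceq\Sigma(\theta)\preceq\kappa I/2$ on $\mathcal U$, and define the event
$$\mathcal A_\theta(n,\lambda)=\Big\{\chi_n(\theta)\le ne^{-2\lambda},\quad \kappa^{-1}I\preceq\frac1n\sum_{t<n}x(t)x(t)'\preceq\kappa I\Big\}.$$

**Lemma 4 (Two systems).** *Let $\theta,\vartheta\in\mathcal U$. If $H>2\sqrt\kappa\,e^{-\lambda}$, then $\mathcal A_\theta(n,\lambda)$ and $\mathcal A_\vartheta(n,\lambda)$ are disjoint. In all cases,*
$$\mathbb P_\vartheta(\mathcal A_\theta(n,\lambda))\ge\mathbb P_\theta(\mathcal A_\theta(n,\lambda))^2\exp\{-Cn(V^2+e^{-2\lambda}E^2)\}.$$

**Step 1: partitions.** Call a pair of integers $(\sigma,\lambda)$ *admissible* if $2\le\lambda\le\sigma\le2\lambda$. For such a pair, cut the coordinate cube by a grid of side $e^{-\lambda}$. In each grid cell, fix a point $z_*$ and cut again according to the integer part of $e^\sigma(a-J(z_*)b)$. Call the resulting sets *$(\sigma,\lambda)$-plates*.

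Since $J$ is Lipschitz and $e^{-2\lambda}\le e^{-\sigma}$, (7) shows that two points in one plate satisfy
$$E\lesssim e^{-\lambda},\qquad \nu\lesssim e^{-\sigma},\qquad V\lesssim e^{-\sigma}.\tag{8}$$

Let $(\sigma',\lambda')\ge(\sigma,\lambda)$ be admissible, and let $\lambda\le\eta\le\min(\sigma,\lambda')$. We claim that a subset of a $(\sigma,\lambda)$-plate on which $H\lesssim e^{-\eta}$ meets at most
$$C\exp\{m(\sigma'-\sigma)+h(\lambda'-\eta)+f(\lambda'-\lambda)\}\tag{9}$$
of the $(\sigma',\lambda')$-plates.

By (7) and (8), the subset lies in the image, under a bounded shear, of a box with sides of orders $e^{-\sigma},e^{-\eta},e^{-\lambda}$ in the three coordinate groups. It therefore meets at most $C\exp\{m(\lambda'-\sigma)_++h(\lambda'-\eta)+f(\lambda'-\lambda)\}$ cells of the finer grid. Within each of these cells, the function $a-J(z_*)b$ varies over the subset by at most $Ce^{-\max(\sigma,\lambda')}$. This gives $C\exp\{m(\sigma'-\max(\sigma,\lambda'))\}$ plates per cell, which proves (9).

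**Step 2: two entropy inequalities.** Draw $\theta$ from $\mu$ and the trajectory from $\mathbb P_\theta$. Let $I(\sigma,\lambda)$ be minus the logarithm of the measure of the plate containing $\theta$. It is almost surely finite. We claim that almost surely, uniformly over admissible pairs $(\sigma,\lambda)\le(\sigma',\lambda')$,
$$I(\sigma',\lambda')\le I(\sigma,\lambda)+m(\sigma'-\sigma)+(h+f)(\lambda'-\lambda)+O(\log\sigma').\tag{10}$$
Moreover, if $\sigma'=\sigma$ and $\mathcal A_\theta(\lfloor e^{2\sigma}\rfloor,\lambda')$ occurs, then
$$I(\sigma,\lambda')\le I(\sigma,\lambda)+f(\lambda'-\lambda)+O(\log\sigma).\tag{11}$$

Put $\epsilon=(\sigma')^{-5}$. Suppose that a subset $Y'$ of a $(\sigma,\lambda)$-plate $Y$ meets at most $F$ of the $(\sigma',\lambda')$-plates. Those among them with measure below $\epsilon\mu(Y)/F$ have total measure at most $\epsilon\mu(Y)$. Take $Y'=Y$, use (9) with $\eta=\lambda$, and sum over $Y$. It follows that (10), with a deterministic constant, fails with probability at most $\epsilon$.

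For (11), abbreviate the event to $\mathcal A_\theta$, and take $Y'=\{\theta\in Y:\mathbb P_\theta(\mathcal A_\theta)\ge\epsilon\}$. Fix $\vartheta\in Y$. By (8) and $\sigma\le\lambda+\lambda'$, the exponent in Lemma 4 is bounded. Hence $\mathbb P_\vartheta(\mathcal A_\theta)\gtrsim\epsilon^2$ for every $\theta\in Y'$.

Points whose gains are more than $2\sqrt\kappa e^{-\lambda'}$ apart have disjoint events. A maximal such family in $Y'$ thus has at most $C\epsilon^{-2}$ members. So $Y'$ is a union of $C\epsilon^{-2}$ sets on which $H\lesssim e^{-\lambda'}$, and (9) with $\eta=\lambda'$ gives $F\lesssim\epsilon^{-2}e^{f(\lambda'-\lambda)}$. The probability that $\mathcal A_\theta$ occurs while $\theta$ lies in none of the sets $Y'$ is at most $\epsilon$. Thus (11) fails with probability at most $2\epsilon$.

For each $\sigma'$ there are at most $(\sigma')^3$ choices of the other indices. The Borel–Cantelli lemma proves the claim, the finitely many failures being absorbed in the random constant.

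**Step 3: chaining.** Fix an outcome on which Lemma 1, (10) and (11) hold. Let $g$ be any budget with $\mathcal R_n=O(g(n))$. In this step, $\tau$, $Z$ and prematurity refer to $g^+$.

In each block $\mathcal J_i=((i-1)^2,i^2]$, choose a level $\lambda_i$, premature if possible. Put
$$\sigma_i=\min\{\lfloor\tau(\lambda_i)\rfloor,\ 2(i-1)^2\},\qquad n_i=\lfloor e^{2\sigma_i}\rfloor.$$
The sequence $\sigma_i$ is nondecreasing. If $\lambda_i$ is not premature, then $\sigma_i=2(i-1)^2$.

If $\lambda_i$ is premature, let $N=e^{2\tau(\lambda_i)}\ge n_i$. Since $\log N\ge2(i-1)^2$, (5) gives
$$1\le g(N)\le\exp\{2\tau(\lambda_i)-2\lambda_i-14(i-1)\}.$$
This implies $\tau(\lambda_i)\ge i^2$ for $i\ge2$. In both cases, therefore, $i^2\le\sigma_i\le2(i-1)^2$ for large $i$.

For premature $\lambda_i$ we also have $\tau(\lambda_i)\le\sigma_i+4i$ and $\lambda_i\ge i^2-2i$. Hence
$$g(n_i)\le\exp\{2\sigma_i-2i^2-2i+14\}.$$
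Lemma 1 gives $\chi_{n_i}=O(g(n_i)\log n_i)$, and $\log n_i\le4i^2$. So $\chi_{n_i}=o(n_ie^{-2i^2})$. By the second part of Lemma 1, $\mathcal A_\theta(n_i,i^2)$ occurs for all large such $i$.

For each $i$ beyond some $i_0$, use (10) to pass from $(\sigma_{i-1},(i-1)^2)$ to $(\sigma_i,(i-1)^2)$. Then pass to $(\sigma_i,i^2)$, using (11) if $\lambda_i$ is premature and (10) otherwise. Every premature level lies in a block of the first kind. Summing gives
$$I(\sigma_i,i^2)\le m\sigma_i+(h+f)i^2-hZ(i^2)+O(i\log i).\tag{12}$$

Now let $s$ be large and $0\le\lambda\le s$. Put $i=\max(i_0,\lfloor\sqrt\lambda\rfloor)$. Then $\sigma_i\le\max(\tau(\lambda),s)$ and $Z(i^2)\ge Z(\lambda)-O(\sqrt s)$. By (8), there is an integer $s'\in[s,s+C]$ such that plates with second index $s'$ have diameter below $e^{-s}$. Apply (10) from $(\sigma_i,i^2)$ to the admissible pair $(\max(\sigma_i,s'),s')$. Together with (12), this gives
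$$I_\mu(\theta,s)\le d\,s+m(\tau(\lambda)-s)_+-hZ(\lambda)+O(\sqrt s\log s),$$
uniformly in $\lambda$. Taking the infimum over $\lambda$ completes the proof. ∎

### A.2 Proof of Proposition 1

**Lemma 5 (Closed-loop estimation).** *Under Algorithm 1 and any $\theta\in\mathcal B$, almost surely $|x(t)|^2=O(\log t)$, and $\theta$ is consistent throughout all sufficiently late phases.*

Let $\theta\in\Gamma$, and consider a late phase. By Lemma 5, Step 4 is not invoked. The closed-loop matrices of the probing gains determine $[A,B]$ through a fixed injective linear map. After Step 2, every consistent $\vartheta$ therefore satisfies
$$|\vartheta-\theta|\lesssim\ell_0^{-1/2}\log^2n\le(g(n)\log n)^{-1/2}.\tag{13}$$
For large $n$, this distance is below $\frac14g(n)^{-1/2}$.

Write $H_i=H(\theta,\widehat\theta_i)$. Both $\theta$ and $\widehat\theta_{i+1}$ are consistent with episode $i$, so
$$V(\theta,\widehat\theta_{i+1})\le2\ell_i^{-1/2}\log^2n+\tfrac14g(n)^{-1/2}H_i.$$
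A completed episode has $\ell_i\le n$, so (6) gives
$$H_{i+1}\le3g(n)^{1/2}\ell_i^{-1/2}\log^2n+H_i/4.$$
Multiply by $\ell_{i+1}^{1/2}=(2\ell_i)^{1/2}$. Since $\sqrt2/4<1$ and $H_1\lesssim1$, induction yields $\ell_iH_i^2\lesssim g(n)\log^5n$. The probing episodes obey the same bound.

Each episode thus adds $O(g(n)\log^6n)$ to $\chi$. There are $O(\log n)$ episodes per phase and $O(\log n)$ phases up to time $n$. Monotonicity of $g$ and Lemma 1 prove the first assertion.

If $\theta\in\mathcal B\setminus\Gamma$, its distance from $\Gamma$ is positive. By (13), in all late phases Step 4 is invoked as soon as probing ends. The preceding argument then applies to $(\mathcal B,g_0)$. ∎

### A.3 Proof of Theorem 2

Take $\mathcal U\subset\mathcal B$ around $\theta_0$ as in Lemma 3, so small that $E<1$ and $H\le1$ on it. Write $\tau,Z,\Phi$ for the functions attached to $g$, and put
$$\sigma_i=\tau(i^2)+2i,\qquad\rho_i=\sigma_i-i^2.$$
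Both sequences increase. Let $N=pq+p^2$.

**Step 1: nested partitions.** We define finite Borel partitions of $\mathcal U$ such that $H\le e^{-i^2}$ on each piece of generation $i$. Generation $0$ consists of $\mathcal U$.

Given a nonempty piece $Y$ of generation $i-1$, fix $\theta_Y\in Y$. Label each $\theta\in Y$ by the integer part of
$$\big(e^{\rho_i}\theta,\ e^{\sigma_i}\theta\widetilde L(\theta_Y)\big)\in\mathbb R^N.\tag{14}$$
The points with a common label form a *class*. Within a class, $E\lesssim e^{-\rho_i}$ and
$$V\lesssim e^{-\sigma_i}+e^{-\rho_i-(i-1)^2}\lesssim e^{-\tau(i^2)}.$$
By (7), within a class we also have
$$|\Delta b|\lesssim e^{-(i-1)^2},\qquad\nu\lesssim e^{-\tau(i^2)}\le e^{-i^2}.\tag{15}$$

Since $H\lesssim\nu+|\Delta b|$, each class splits into $F_i=\lceil Ce^{h(2i-1)}\rceil$ Borel sets, possibly empty, on which $H\le e^{-i^2}$. These are the pieces of generation $i$.

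Fewer pieces suffice if the block $\mathcal J_i$ contains a level $\lambda$ that is not premature. In that case $\tau(i^2)-i^2\ge\tau(\lambda)-\lambda=\lambda$, so $\rho_i\ge i^2$. The classes then have diameter at most $Ce^{-i^2}$, and we take $F_i=\lceil C\rceil$ instead.

**Step 2: random selection.** For each piece $Y$, choose a uniform parity vector in $\{0,1\}^N$, and discard the classes of $Y$ whose labels have another parity. In each remaining class, select one of its $F_i$ pieces uniformly. All choices are independent.

Let $X_i$ be the set of points selected in all generations up to $i$. Every point belongs to $X_i$ with the same probability
$$\omega_i=\prod_{l\le i}(2^NF_l)^{-1}\ge e^{-hZ(i^2)-Ci}.\tag{16}$$
Set $\Gamma=\bigcap_i\overline{X_i}$.

**Step 3: identifiability.** Let $S_i=2e^{\rho_i+2i}$. We show that, on $X_i$,
$$E<1/S_i\quad\Longrightarrow\quad H\le S_i(V+e^{-\sigma_i}).\tag{17}$$
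If the two points share a piece of generation $i$, then $H\le e^{-i^2}\le S_ie^{-\sigma_i}$.

Otherwise, let $l\le i$ be the first generation that separates them. They lie in distinct classes of one piece, and their labels have equal parity. Some coordinate of (14) thus differs by more than one. Since $e^{\rho_l}E<1$, this coordinate belongs to the second component. Hence
$$V\ge e^{-\sigma_l}-Ee^{-(l-1)^2}\ge\tfrac12e^{-\sigma_l},\qquad H\le e^{-(l-1)^2}\le S_iV.$$
This proves (17), which extends to $\overline{X_i}$ by continuity.

For large $n$, choose $i$ with $\sigma_i\le\frac12\log n<\sigma_{i+1}$. By (17), the implication $E<1/S\Rightarrow H\le S(V+n^{-1/2})$ holds on $\Gamma$ whenever
$$S^2\ge S_i^2ne^{-2\sigma_i}=4ne^{-2i^2+4i}.$$
The number $n'=ne^{-4(i+1)}$ lies in $[1,N_g((i+1)^2))$. Therefore
$$g(n)\ge g(n')>n'e^{-2(i+1)^2}=ne^{-2i^2-8i-6}.$$
So $S^2\ge4g(n)e^{12i+6}$ suffices. As $i^2\le\frac12\log n$, the set $\Gamma$ is identifiable for the budget $g(n)e^{9\sqrt{\log n}}$. Once $\Gamma$ is known to be nonempty, Proposition 1 gives parts 1 and 2.

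**Step 4: the prior.** The measures $\mu_l=\omega_l^{-1}\mathbf 1_{X_l}\,dz$ form a nonnegative martingale. They converge weakly, almost surely, to a measure $\mu$ supported on $\Gamma$.

Take two points, and let $i\le l$ be the last generation up to $l$ in which they share a piece. The probability that both lie in $X_l$ is at most $2^N\omega_l^2/\omega_i$. Indeed, if $i<l$, they can both survive generation $i+1$ only in different classes, where they share only the parity choice. All later choices for the two points are independent.

By (7) and (15), the intersection of a piece of generation $i$ with a ball of radius $e^{-s}$ has volume at most
$$C\exp\{-m\max(s,\tau(i^2))-h\max(s,i^2)-fs\}.$$
Combining these bounds with (16), we get
$$\mathbb E\,(\mu_l\times\mu_l)\{E<e^{-s}\}\lesssim\sum_{i\ge0}\exp\{Ci+hZ(i^2)-m\max(s,\tau(i^2))-h\max(s,i^2)-fs\}.$$

For $i^2\le s$, the exponent is at most $Ci-\Phi(s)$, by (4). For $i^2>s$, use $Z(i^2)-i^2\le Z(s)-s$ and $\tau(i^2)\ge\tau(s)+i^2-s$. The exponent is then at most $Ci-\Phi(s)-m(i^2-s)$. Since $m\ge1$,
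$$\mathbb E\,(\mu_l\times\mu_l)\{E<e^{-s}\}\lesssim e^{-\Phi(s)+C\sqrt s}.\tag{18}$$

At $s=0$, (18) bounds the total masses in $L^2$. Hence $\mu\neq0$ with positive probability. The set $\{E<e^{-s}\}$ is open, so Fatou's lemma extends (18) to $\mu$. Consequently,
$$\mathbb E\int\sum_{s=1}^\infty s^{-2}e^{\Phi(s)-C\sqrt s}\,\mu\{\vartheta:|\vartheta-\theta|<e^{-s}\}\ \mu(d\theta)<\infty.$$
Fix a realization with $\mu\ne0$ and a finite integral, and normalize $\mu$. Part 3 follows for integer $s$. It extends to real $s$ because $I_\mu(\theta,\cdot)$ is nondecreasing and $\Phi(s)\le\Phi(\lfloor s\rfloor)+d$. ∎

### A.4 Proof of Theorem 3

We use the following standard fact [18, Chapters 2 and 10]. The Hausdorff dimension of a nonempty Borel subset of Euclidean space is the supremum of the numbers $\xi$ such that some probability measure carried by the set has lower local dimension at least $\xi$ almost everywhere. The same holds for packing dimension and upper local dimension.

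The trajectory is a Borel function of the parameter, the seed and the noise. Hence $\mathcal X(\pi,\mathcal G)$ is Borel. Let $\mu$ be a probability measure carried by it. By Theorem 1, for $\mu$-almost every $\theta$ there is $g\in\mathcal G$ with $I_\mu(\theta,s)\le\Phi_{g^+}(s)+o(s)$. Since $g^+\in\mathcal G$, both upper bounds follow.

Conversely, for $g\in\mathcal G$, Theorem 2 gives a policy that meets $g^+$ almost surely on $\Gamma$. Part 3 of that theorem bounds the two dimensions of $\Gamma$ from below. ∎

### A.5 Proofs of Corollaries 1 and 2

By Lemma 1, $\max(1,\mathcal R_n)$ and its running maximum differ by a factor $O(\log n)$. Up to null sets, each event in the corollaries is therefore described by the family of budgets satisfying the same exponent conditions. These families are regret classes, since membership is a Borel condition on the running maximum. It remains to optimize $\Phi_g$.

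**Upper bounds.** Suppose $g(e^{2s})\le e^{2\gamma s}$, with $\gamma<1/2$. For $\lambda\le(1-\gamma)s$, monotonicity gives $N_g(\lambda)\le e^{2\lambda+2\gamma s}$. Thus all levels in $(\gamma s,(1-\gamma)s]$ are premature, and $\tau_g((1-\gamma)s)\le s$. Put $\zeta=Z_g((1-\gamma)s)/s$. Taking $\lambda=(1-\gamma)s$ in (4) gives
$$\frac{\Phi_g(s)}s\le d-h\zeta,\qquad\frac{\Phi_g((1-\gamma)s)}{(1-\gamma)s}\le d-\frac{h\zeta-m\gamma}{1-\gamma}.\tag{19}$$

We always have $\zeta\ge1-2\gamma$. In Corollary 1, each $\gamma\in(\alpha,1/2)$ is available along a sequence $s\to\infty$. Letting $\gamma\downarrow\alpha$ gives the bound $d_2(\alpha)$.

If $\beta<1/2$, each $\gamma\in(\beta,1/2)$ is available for all large $s$. All large levels are then premature, so $\zeta=1-\gamma-o(1)$ in every application of (19). Letting $\gamma\downarrow\alpha$ gives the Hausdorff bound $d_1(\alpha)$, and letting $\gamma\downarrow\beta$ gives the packing bound $d_1(\beta)$.

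For Corollary 2, let $s_l=\frac12\log n_l$. The union of the intervals $(\gamma s_i,(1-\gamma)s_i]$, $i\le l$, has length
$$\Big(\min\Big\{1-\gamma,\ \frac{(1-2\gamma)\Lambda}{\Lambda-1}\Big\}+o(1)\Big)s_l.\tag{20}$$
For $\gamma\in(\alpha,1/2)$, all but finitely many of these intervals are premature. Insert (20) in (19) and let $\gamma\downarrow\alpha$.

**Attainment.** For $g(n)=n^\gamma$ with $0\le\gamma<1/2$, we have $\tau_g(\lambda)=\lambda/(1-\gamma)$ and $Z_g(\lambda)=\lambda$. Hence $\Phi_g(s)=d_1(\gamma)s$. For $\gamma=1/2$, no level is premature and $\Phi_g(s)=d\,s$. This settles the Hausdorff entry for $\beta<1/2$, and both entries for $\beta=0$.

For the remaining cases we use budgets of the form
$$g(n)=\min\{n^\gamma,\ e^{2\alpha_ls_l}\}\qquad\text{for }e^{2s_{l-1}}<n\le e^{2s_l},\tag{21}$$
with $s_0=0$ and $g(1)=1$. Here $\alpha_l\in(0,1/2)$ tends to $\alpha$, and both $\alpha_ls_l$ and $(1-\alpha_l)s_l$ increase to infinity. We choose the parameters as follows.

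- In Corollary 1, take $\gamma=\min(\beta,1/2)$ and $s_{l-1}=o(\alpha_ls_l)$.
- In Corollary 2, take $\gamma=1/2$, $\alpha_l=\alpha$ and $s_l=\frac12\log n_l$.

Each budget belongs to its class.

The value $\tau_g(\lambda)$ depends only on the restriction of $g$ to $[e^{2\lambda},e^{4\lambda}]$. For $s_{l-1}<\lambda\le\alpha_ls_l$, it therefore agrees with the value for $n^\gamma$. In Corollary 1, this gives $\Phi_g(s)\ge\Phi_{n^\gamma}(s)-o(s)$ at $s=\alpha_ls_l$, which settles the packing entries.

Finally, let $\gamma=1/2$. For fixed $\lambda$, the supremum over $s\ge\lambda$ of $\{hZ_g(\lambda)-m(\tau_g(\lambda)-s)_+\}/s$ is attained at $s=\lambda$ or $s=\tau_g(\lambda)$. Therefore
$$\liminf_{s\to\infty}\frac{\Phi_g(s)}s=d-\limsup_{\lambda\to\infty}\max\Big\{\frac{hZ_g(\lambda)}{\tau_g(\lambda)},\ \frac{hZ_g(\lambda)-m(\tau_g(\lambda)-\lambda)}\lambda\Big\}.\tag{22}$$

A premature level requires some $n$ with $g(n)<n^{1/2}$. It follows that the premature levels of (21) are exactly those in the intervals $(\alpha_ls_l,(1-\alpha_l)s_l]$. On the part of the $l$-th interval not covered by earlier ones, $\tau_g(\lambda)=\lambda+\alpha_ls_l$ and $\lambda-Z_g(\lambda)$ is constant. Both ratios in (22) are nondecreasing there. Between intervals, $Z_g$ is constant and $\tau_g(\lambda)=2\lambda$, so neither ratio exceeds its value at the preceding right endpoint.

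The right side of (22) thus equals $\liminf_l\delta(\alpha_l,\zeta_l)$, where $\zeta_l=Z_g((1-\alpha_l)s_l)/s_l$. In Corollary 1, $\zeta_l\to1-2\alpha$. In Corollary 2, the limit is given by (20) with $\alpha$ in place of $\gamma$. ∎

## B Proofs of Auxiliary Results

**Proof of Lemma 1.** Put $y=x-x^\star$, $\varepsilon=u-Lx$ and $v=Ly+\varepsilon$. Then $y(0)=0$ and $y(t+1)=Dy(t)+B\varepsilon(t)$. Stability of $D$ gives $\sum_{t\le n}|y(t)|^2\lesssim\chi_n$. By (3),
$$y(t)'Q+v(t)'RL=y(t)'K-y(t+1)'KD.$$
Expand the costs around the optimal trajectory and substitute $Dx^\star(t)=x^\star(t+1)-w(t+1)$. The cross terms telescope, giving
$$\mathcal R_n=\sum_{t<n}\big(y(t)'Qy(t)+v(t)'Rv(t)\big)-2y(n)'Kx^\star(n)+2\sum_{t<n}y(t+1)'Kw(t+1).$$

The first sum is $\asymp\chi_n$, because $\varepsilon=v-Ly$. The middle term is $O((\chi_n\log n)^{1/2})$, by Gaussian tails. In the last sum, $y(t+1)$ is determined before $w(t+1)$ is drawn. The martingale strong law [19, Lemma 2] states that such a sum is almost surely $o(\sum_{t\le n}|y(t)|^2)+O(1)$. This proves the first claim.

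The second claim follows from $n^{-1}\sum_{t<n}x^\star(t)x^\star(t)'\to\Sigma(\theta)$, the bound on $\sum|y(t)|^2$, and the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 2.** The set $\Theta_k$ is a manifold of dimension $pq-j^2$. The kernel of $X\mapsto X\widetilde L(\theta)$ in $\mathbb R^{p\times q}$ consists of the matrices $[-YL,Y]$, $Y\in\mathbb R^{p\times r}$. These are tangent to $\Theta_k$, because $A-YL=(I+YM^{-1}B'K)A$ has rank $k$ for small $Y$. Hence $m=p^2-j^2$.

In such a direction, $dD=B\,dL$. Differentiating the second identity in (3) and using the third gives $dK=D'\,dK\,D$, so $dK=0$. Differentiating the third then gives $dL=-M^{-1}Y'KD$.

Finally, $A=(I+BR^{-1}B'K)D$, and the first factor is invertible. So $KD$ has rank $k$, and the map $Y\mapsto Y'KD$ has rank $kr$. ∎

**Proof of Lemma 3.** Since $dD=d\theta\,\widetilde L+B\,dL$, the map $\theta\mapsto(D,L)$ has constant rank $m+h$ on $\Gamma_0$. The constant rank theorem gives coordinates $(a,b,c)$, centered at the given point, in which $(D,L)$ depends only on $(a,b)$ and is an immersion in these variables. On a small cube, $E\asymp|\Delta z|$ and $|\Delta D|+|\Delta L|\asymp|\Delta a|+|\Delta b|$. Let $B_\vartheta$ be the input matrix of $\vartheta$. The identity
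$$(\vartheta-\theta)\widetilde L(\theta)=\Delta D-B_\vartheta\,\Delta L\tag{23}$$
gives the second relation in (7).

At each $z$, the linear map $dD-B(z)\,dL$ on the $(a,b)$-space has rank $m$. After a linear change of $(a,b)$, its kernel at $z=0$ is $\{a=0\}$. Nearby, it therefore has the form $\Omega(z)(da-J(z)\,db)$, where $\Omega,J$ are smooth and $\Omega$ is uniformly injective. Taylor expansion of (23) gives
$$\big|(\vartheta-\theta)\widetilde L(\theta)-\Omega(z)(\Delta a-J(z)\Delta b)\big|\lesssim E(|\Delta a|+|\Delta b|)\lesssim E\nu+E|\Delta b|.$$
On a small enough cube, the term $E\nu$ can be absorbed. This gives the third relation. ∎

**Proof of Lemma 4.** If both events occur, then
$$\kappa^{-1}nH^2\le\sum_{t<n}|(L(\theta)-L(\vartheta))x(t)|^2\le2\chi_n(\theta)+2\chi_n(\vartheta)\le4ne^{-2\lambda}.$$
This proves the first claim.

For the second, let $\xi_t=W^{-1/2}(\theta-\vartheta)[x(t)',u(t)']'$ and $\Xi=\sum_{t<n}|\xi_t|^2$. Split $u(t)$ into $L(\theta)x(t)$ and the remainder. On $\mathcal A=\mathcal A_\theta(n,\lambda)$, this gives
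$$\Xi\le\Xi_0:=Cn(V^2+e^{-2\lambda}E^2).$$
Under $\mathbb P_\vartheta$, the likelihood ratio of $\mathbb P_\theta$ up to time $n$ is $e^{S-\Xi/2}$, where $S=\sum_{t<n}\xi_t'W^{-1/2}w(t+1)$. Successive conditioning gives $\mathbb E_\vartheta e^{2S-2\Xi}=1$. By the Cauchy–Schwarz inequality,
$$\mathbb P_\theta(\mathcal A)^2\le\mathbb P_\vartheta(\mathcal A)\,\mathbb E_\vartheta\big[e^{2S-\Xi}\mathbf 1_{\mathcal A}\big]\le\mathbb P_\vartheta(\mathcal A)\,e^{\Xi_0}.\qquad∎$$

**Proof of Lemma 5.** All closed-loop matrices are uniform strict contractions in one norm. Hence $|x(t)|\lesssim1+\max_{i\le t}|w(i)|=O(\sqrt{\log t})$.

Fix a phase $[n,2n)$. Let $\psi(t)$ be either $x(t)$ or $x(t+1)-w(t+1)$, replaced by zero when its norm exceeds $\log n$. It is determined before $w(t+1)$ is drawn. Over a fixed interval of length $\ell$, each entry of $\sum w(t+1)\psi(t)'$ is therefore sub-Gaussian with variance proxy $C\ell\log^2n$. Also, $\sum w(t)w(t)'\succeq\ell W/2$ except with probability $Ce^{-\ell/C}$.

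Take a union bound over the $O(n^2)$ intervals, and apply the Borel–Cantelli lemma over the phases. In all late phases the truncation is inactive, and every interval of length $\ell\ge\log^5n$ satisfies
$$\Big|\sum w(t+1)x(t)'\Big|\lesssim\ell^{1/2}\log^{3/2}n,$$
$$\sum x(t)x(t)'\succeq\frac\ell2W-C\ell^{1/2}\log^{3/2}n\;I\succeq\frac\ell4W.$$
The least-squares error of every completed episode is thus at most $C\ell^{-1/2}\log^{3/2}n$. For large $n$, this is below $\ell^{-1/2}\log^2n$. ∎
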